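# EXACT ADAPTIVE ESTIMATION OF A PERIODIC SHAPE OF ANY SOBOLEV SMOOTHNESS AND THE PRICE OF AN UNKNOWN PERIOD

Claude

*Autonomous unpublished manuscript*

A periodic signal is observed in Gaussian white noise during a time $T$. Its shape lies in a Sobolev ball of any smoothness $\beta>0$ and satisfies Golubev's identifiability condition. Its period lies in any interval $[\alpha_T,\beta_T]$ with $0<2\alpha_T\le\beta_T\le T/6$. We find the order of the minimax quadratic risk for the shape in all these cases, and its exact asymptotics when $\beta_T=o(T^{(4\beta+1)/(4\beta+2)})$. In the latter range, Pinsker's constant is attained if and only if $\log(T/\alpha_T)$ does not asymptotically exceed a critical value of order $T^{1/(2\beta+1)}$. If $\beta_T$ is of larger order than $T^{(4\beta+1)/(4\beta+2)}$, even Pinsker's rate is lost. A single estimator achieves these bounds. It uses neither the parameters of the class, nor the range of periods, nor an assumed preliminary estimator of the period.

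Key words: unknown period, Pinsker's constant, sharp adaptation, blockwise shrinkage, phase transition.

2020 Mathematics Subject Classification: 62G05, 62G20, 62C20, 62M09.

## 1. Introduction

Suppose that we observe
$$dX_t=f(t/\theta)\,dt+dW_t,\qquad |t|\le T/2. \tag{1}$$
Here $W$ is a standard Brownian motion, the period $\theta>0$ is unknown, and the shape $f$ is an unknown real 1-periodic function in $\mathbb L_2([0,1])$. We write $\mathrm e(x)=\exp(2i\pi x)$ and $c_k=\int_0^1f(x)\mathrm e(-kx)\,dx$. The problem is to estimate $f$ under squared $\mathbb L_2$ loss, and to measure how much is lost by not knowing $\theta$.

For a known and fixed period, Pinsker [12] showed that the minimax risk over the ball $\sum_k|2\pi k|^{2\beta}|c_k|^2\le L$ is equivalent to $C^*T^{-2\beta/(2\beta+1)}$, where
$$C^*=[L(2\beta+1)]^{\frac1{2\beta+1}}\Big(\frac{\beta}{\pi(\beta+1)}\Big)^{\frac{2\beta}{2\beta+1}} .$$
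Blockwise shrinkage attains this value without knowledge of $(\beta,L)$; see Efromovich and Pinsker [4] and Cavalier and Tsybakov [3]. Efficient estimation of the period when the shape is unknown goes back to Golubev [6]; see also [1, 5], and [7] for random designs.

The closest earlier work is that of Castillo, Lévy-Leduc and Matias [2]. Their Theorem 4 states that Stein's blockwise rule, applied at an estimated period, still attains $C^*$. They assume $\beta\ge2$, an identifiability condition, a bound on $\sum|c_k|$, and $\theta\in[\alpha_T,\beta_T]$ with $1/\alpha_T=O(T)$ and $\beta_T=O(\log T)$. They also assume that one is given an estimator of $\theta$ whose error is $O(\theta^2T^{-3/2}\sqrt{\log T})$ with high probability. No such estimator exists uniformly over the class, which contains $f=0$. The estimator of [1], to which they refer, requires $|c_1|$ to be bounded away from zero. Recently Serra [13] obtained adaptive posterior contraction for the shape at the minimax rate up to a logarithm, for a fixed period and a fixed shape of smoothness at least one.

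We keep only the identifiability condition, and allow every $\beta>0$ and every range with $0<2\alpha_T\le\beta_T\le T/6$. We show that the minimax risk has the order
$$T^{-\frac{2\beta}{2\beta+1}}+\min\Big\{1,\frac{\log(T/\alpha_T)}T\Big\}+\Big(\frac{\beta_T^2}{T^3}\Big)^{\frac\beta{\beta+1}}. \tag{2}$$
The second term arises because a weak signal can hide among many possible frequencies. The third arises because, when few cycles are observed, one can see the spectral lines and still be unable to tell which harmonics they are. When the third term is negligible we obtain the exact asymptotics: the risk is the *maximum* of Pinsker's risk and the value of an extremal problem (Theorem 3). This gives the threshold at which Pinsker's constant is lost (Corollary 4). All the upper bounds are attained adaptively.

Several ingredients have precedents. The last step of our estimator is the blockwise Stein rule used in [3, 2]. Threshold effects for a signal of known shape in an exponentially wide band are classical [8], and Ingster and Lepski [9] studied the detection of a smooth signal in one of many channels. The mechanism of our second lower bound, a posterior mean that vanishes below a threshold, is familiar from coding and from all-or-nothing transitions [10, 11]. Rational approximation of the ratio of two periods is used in [1]. Serra [13] combines it with the comparison of a signal with its shifts, as we do. Our selection of the period has to work in addition for signals whose norm tends to zero, uniformly in $\theta$, and without logarithmic loss.

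Section 2 describes the procedure and states the results. The proofs are given in Section 3.

## 2. Estimation Procedure

**2.1. Main assumptions.** Fix $\beta>0$, $L>0$ and $h\in(0,1)$. Limits are taken as $T\to\infty$.

*Assumptions on $f$.* The shape belongs to the class $\mathcal W=\mathcal W(\beta,L,h)$ defined by
$$\sum_{k\in\mathbb Z}|2\pi k|^{2\beta}|c_k|^2\le L,\qquad \sum_{k\ge1}|c_{pk}|^2\le(1-h)\sum_{k\ge1}|c_k|^2\quad(p=2,3,\dots). \tag{F}$$
The second condition is the identifiability condition of [6, 2]. Some such condition is needed, since $(\theta,f)$ and $(p\theta,f(p\,\cdot))$ give the same signal. It suffices to check it for prime $p$.

*Assumptions on $\theta$.* The period belongs to $[\alpha_T,\beta_T]$, where
$$0<2\alpha_T\le\beta_T\le T/6. \tag{P}$$
The minimax risk is
$$\mathcal R_T=\inf_{f_T}\ \sup_{\theta\in[\alpha_T,\beta_T]}\ \sup_{f\in\mathcal W}\ \mathbb E_{\theta,f}\|f_T-f\|_2^2 .$$

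*Rescaling.* Put
$$\nu=T/\theta,\qquad b_k=\sqrt T\,c_k,\qquad \mathcal E=\sum_{k\ge1}|b_k|^2,\qquad Q=\frac L{2(2\pi)^{2\beta}},\qquad N=T^{\frac1{2\beta+1}} .$$
The Sobolev condition becomes $\sum_{k\ge1}k^{2\beta}|b_k|^2\le QT$. With $S_\mu(u)=\sqrt Tf(\mu u)$ and $Y_u=T^{-1/2}X_{Tu}$, model (1) reads
$$dY_u=S_\nu(u)\,du+d\widetilde W_u,\qquad |u|\le1/2,$$
for a standard Brownian motion $\widetilde W$. For a trial frequency $\mu\ge6$, let $\ell_\mu=\lfloor\mu\rfloor/\mu$ and
$$Z_k(\mu)=\ell_\mu^{-1/2}\int_{-\ell_\mu/2}^{\ell_\mu/2}\mathrm e(-k\mu u)\,dY_u=a_k(\mu)+\xi_k(\mu),\qquad a_k(\mu)=\mathbb EZ_k(\mu).$$
The window contains a whole number of trial periods. Hence the $\xi_k(\mu)$, $k\ge1$, are independent standard complex Gaussian variables, with $\mathbb E|\xi_k(\mu)|^2=1$, and $a_k(\nu)=\ell_\nu^{1/2}b_k$.

**2.2. The lower bound.** For nonnegative sequences $(s_k)_{k\ge1}$, define
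$$P=\sup\Big\{\sum_k\frac{s_k}{1+s_k}:\ \sum_kk^{2\beta}s_k\le QT\Big\}.$$
We use Pinsker's theorem ([12]; [14], Chapter 3) in the following form, valid for all $\beta>0$. We have $P\sim C^*N/2$. Moreover, in the model $b_k+\xi_k$, $k\ge1$, with independent standard complex Gaussian noise, the minimax squared $\ell_2$ risk over $\{\sum k^{2\beta}|b_k|^2\le QT\}$ is equivalent to $P$.

Let $\kappa(s)=s-\log(1+s)$. For $D>0$, let $V(D)$ be the supremum of $\sum_ks_k$ over the nonnegative sequences such that
$$\sum_kk^{2\beta}s_k\le QT,\qquad \sum_k\kappa(s_k)\le D,\qquad \sum_ks_{pk}\le(1-h)\sum_ks_k\quad(p\ge2). \tag{3}$$
This will turn out to be the largest energy that can be hidden among $e^D$ frequencies.

**Lemma 1.** *There is a constant $C$, depending on $\beta$ and $L$, such that the following hold.*

(a) *$V$ is nondecreasing and subadditive, and $V(\lambda D)\le\lambda V(D)$ for $\lambda\ge1$.*

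(b) *$\min(D,QT)\le V(D)\le\min(D+CN,QT)$.*

(c) *If $M\ge N$ and $D=o(M)$, then $V(D)=o(M)$.*

(d) *Let $\delta\ge0$. Suppose that $s$ satisfies the first two constraints in (3), and that $\sum_ks_{pk}\le(1-h)(\delta+\sum_ks_k)$ for all primes $p$. Then $\delta+\sum_ks_k\le(1+\delta/(QT))\,V(D+\delta)$.*

The risk is described by the two functions
$$r_T(\theta)=\frac2T\max\big\{P,\ V(\log(T/\theta))\big\},\qquad g_T(\theta)=\Big(\frac{\theta^2}{T^3}\Big)^{\frac\beta{\beta+1}} .$$

**Theorem 1.** *Let $\beta,L>0$ and $h\in(0,1)$. Under (P), for some $c=c(\beta,L,h)>0$ and all large $T$,*
$$\mathcal R_T\ge\max\big\{(1-o(1))\,r_T(\alpha_T),\ c\,g_T(\beta_T)\big\}.$$

**2.3. Stein's blockwise procedure at a selected frequency.** Put $y=\log T$, $\rho=1/\log T$ and $H=\lceil\exp(\log^{3/2}T)\rceil$. The trial frequencies are taken in the grid $\mathcal G=H^{-1}\mathbb Z\cap[6,\infty)$. Since $\mathcal G$ is countable, evaluating stochastic integrals at a random point of $\mathcal G$ raises no difficulty.

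2.3.1. *The blocks.* Let $t_i=\lceil\log^3T\rceil(1+\rho)^i$, let $i^*$ be the first index with $t_{i^*}\ge T$, and let $K_T=\lfloor t_{i^*}\rfloor$. Let $w$ be the largest integer with $w!\le\log T$. We partition $\{1,\dots,K_T\}$ into blocks $B_1,\dots,B_J$ of two kinds:

- the singletons $\{k\}$ with $k\le t_0$;
- the *long blocks*, which are the intersections of the intervals $(t_i,t_{i+1}]$, $0\le i<i^*$, with the residue classes modulo $w!$.

Write $n_j=|B_j|$, $\|z\|_A^2=\sum_{k\in A}|z_k|^2$ and $\|z\|_j=\|z\|_{B_j}$. Then
$$J\le C\log^3T,\qquad \max B_j\le(1+\rho)\min B_j. \tag{4}$$
A long block is an arithmetic progression with difference $w!$ and at least $\lfloor\log T\rfloor$ terms. It therefore has the following property.

**(B)** For a prime $p\le w$, either all or none of its elements are multiples of $p$. For a prime $p>w$, the proportion of multiples of $p$ is at most $\eta=1/w+1/\lfloor\log T\rfloor=o(1)$.

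2.3.2. *Detection.* Define
$$\Lambda(z)=\sum_{j=1}^Jn_j\,\kappa\big((\|z\|_j^2/n_j-1)_+\big),\qquad \tau(\mu)=(1+\rho)\sqrt{\log\mu}+\log^2T .$$
There is an *alarm* if $\sqrt{\Lambda(Z(\mu))}>\tau(\mu)+1$ for some $\mu\in\mathcal G$. In that case let $\mu_1$ be the smallest such $\mu$. We do not expect $\mu_1$ to be near $\nu$, only that one of its harmonics is not too far from a harmonic of $\nu$. The candidates are therefore the elements of $\mathcal L(\mu_1)$, where
$$\mathcal L(\mu)=\{\lambda\in\mathcal G:\ |k\mu-l\lambda|\le H\text{ for some integers }1\le k,l\le H\}.$$
The relation $\lambda\in\mathcal L(\mu)$ is symmetric and reflexive on $\mathcal G$, and $|\mathcal L(\mu)|\le3H^4$.

2.3.3. *Selection of the frequency.* For $\lambda,\mu\in\mathcal G$ and $k\ge1$, let $\ell'_\lambda=\lfloor\lambda/3\rfloor/\lambda\in[1/6,1/3]$ and
$$R_k(\lambda,\mu)=\operatorname*{avg}_{j\in\mathbb Z\cap[\mu/3,\,2\mu/3]}\ \frac1{2\ell'_\lambda}\Big|\int_{-1/2}^{-1/2+\ell'_\lambda}\mathrm e(-k\lambda u)\,d(Y_{u+j/\mu}-Y_u)\Big|^2,$$
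where avg is the arithmetic mean. If $1/\mu$ is a period of the signal, this statistic contains only noise. A candidate $\mu\in\mathcal L(\mu_1)$ is *admissible* if
$$\sum_{k\le K}R_k(\lambda,\mu)\le(\sqrt K+y)^2\qquad\text{for all }\lambda\in\mathcal L(\mu_1),\ 1\le K\le K_T .$$
With $A_{K,p}=\{1\le k\le K:\ p\nmid k\}$, define
$$m(\mu)=\max_{\lambda\in\mathcal L(\mu_1)}\ \max_{1\le k\le K_T}\ |Z_k(\lambda)|^2R_k(\lambda,\mu)^2,$$
$$v(\mu)=\max\Big\{1,\ \min_{p\ge2}\ \max_{K\le K_T}\big[(\|Z(\mu)\|_{A_{K,p}}-y)_+^2-|A_{K,p}|\big]\Big\}.$$
The quantity $m(\mu)$ measures the lack of fit at the strong spectral lines. The quantity $v(\mu)$ estimates the energy that would be lost by passing to a multiple of $\mu$. Let $\hat\mu$ be the smallest admissible maximizer of
$$\Gamma(\mu)=\frac{\mu^4\,v(\mu)^2}{m(\mu)+v(\mu)},$$
and let $\hat\mu=\mu_1$ if no candidate is admissible.

2.3.4. *Data-driven estimator of $f$.* If there is an alarm, put
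$$\hat b_0=\ell_{\hat\mu}^{-1/2}Z_0(\hat\mu),\qquad \hat b_k=\ell_{\hat\mu}^{-1/2}\Big(1-\frac{n_j}{\|Z(\hat\mu)\|_j^2}\Big)_+Z_k(\hat\mu)\quad(k\in B_j).$$
If $\sum_{k\ge1}|\hat b_k|^2>T^2$, reset all $\hat b_k$ with $k\ge1$ to zero. If there is no alarm, put $\hat b_0=Y_{1/2}-Y_{-1/2}$ and $\hat b_k=0$ for $k\ge1$. Finally,
$$\tilde f_T(x)=T^{-1/2}\Big(\hat b_0+2\operatorname{Re}\sum_{k=1}^{K_T}\hat b_k\,\mathrm e(kx)\Big).$$
This estimator depends only on $T$ and the data.

**Theorem 2.** *Let $\beta,L>0$ and $h\in(0,1)$. There are $C<\infty$ and $\varepsilon_T\to0$, depending only on $(\beta,L,h)$, such that for all large $T$ and all $0<\theta\le T/6$,*
$$\sup_{f\in\mathcal W}\big(\mathbb E_{\theta,f}\|\tilde f_T-f\|_2^2\big)^{1/2}\le(1+\varepsilon_T)\sqrt{r_T(\theta)}+C\sqrt{g_T(\theta)} .$$

**2.4. The minimax risk.** Let $\widetilde{\mathcal R}_T$ be the maximal risk of $\tilde f_T$ over $[\alpha_T,\beta_T]\times\mathcal W$. Let $\theta_T^*=T^{(4\beta+1)/(4\beta+2)}$, so that $g_T(\theta^*_T)=T^{-2\beta/(2\beta+1)}$. The function $r_T$ is nonincreasing and $g_T$ is increasing. Theorems 1 and 2 and Lemma 1(b) therefore give our main result.

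**Theorem 3** (exact adaptive minimax risk). *Let $\beta,L>0$ and $h\in(0,1)$, and assume (P). Then $\mathcal R_T$ and $\widetilde{\mathcal R}_T$ both have the exact order (2). If moreover $g_T(\beta_T)=o(r_T(\alpha_T))$, and in particular if $\beta_T=o(\theta_T^*)$, then*
$$\widetilde{\mathcal R}_T\sim\mathcal R_T\sim\max\Big\{C^*T^{-\frac{2\beta}{2\beta+1}},\ \frac2T\,V\big(\log(T/\alpha_T)\big)\Big\}.$$

Define the critical value $D_T^*=\sup\{D:V(D)\le P\}$. For $0<a<1$ and $0\le u\le1$, let
$$\sigma_a(u)=\frac{a(1-u^{2\beta})}{1-a(1-u^{2\beta})},\qquad F_0=\int_0^1\sigma_a\,du,\quad F_1=\int_0^1u^{2\beta}\sigma_a\,du,\quad F_2=\int_0^1\kappa(\sigma_a)\,du .$$

**Corollary 4.** *Let $\beta,L>0$ and $h\in(0,1)$, and assume (P).*

(i) *Suppose $\beta_T=o(\theta_T^*)$. Then $T^{2\beta/(2\beta+1)}\mathcal R_T\to C^*$ if and only if $\limsup\log(T/\alpha_T)/D_T^*\le1$.*

(ii) *We have $D_T^*\asymp T^{1/(2\beta+1)}$. If $h\le1/2$, then*
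$$D_T^*\sim\frac{F_2}{2F_0}\,C^*\,T^{\frac1{2\beta+1}},$$
*where $a$ is the unique solution in $(0,1)$ of $F_0^{2\beta+1}/F_1=(2\beta+1)(\beta/(\beta+1))^{2\beta}$.*

(iii) *If $\beta_T=o(\theta_T^*)$ and $\log(T/\alpha_T)/D_T^*\to\infty$, then $\mathcal R_T\sim\min\{2T^{-1}\log(T/\alpha_T),\ L(2\pi)^{-2\beta}\}$.*

(iv) *If $\beta_T/\theta_T^*\to\infty$, then $T^{2\beta/(2\beta+1)}\mathcal R_T\to\infty$.*

**Remark 5.** The ranges in [2] have $\log(T/\alpha_T)=O(\log T)$ and $\beta_T=O(\log T)$. On them, $\tilde f_T$ attains $C^*$ for every $\beta>0$. Adding the constraint $\sum|c_k|\le M$ of [2] cannot increase the risk, and for $\beta>1/2$ it does not affect Pinsker's lower bound (see 3.1.1).

**Remark 6.** When $g_T(\beta_T)$ is not negligible, we determine the order of the risk but not its constant. We make no claim about computational cost: the estimator scans an unbounded grid, and serves to identify what is statistically possible.

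## 3. Proofs

Throughout, $T$ is large, and $c,C$ are positive constants that depend only on $(\beta,L,h)$ and may change from line to line. The symbols $o(\cdot)$ are uniform in $f\in\mathcal W$ and $\nu\ge6$. A quantity is *negligible* if it is $O(T^{-A})$ for every $A$, with the same uniformity.

Three facts are used repeatedly. First, if $\sum k^{2\beta}s_k\le QT$, then
$$\sum_{k>K}s_k\le QTK^{-2\beta},\qquad\text{and in particular}\quad\sum_{k>K_T}s_k=o(N). \tag{5}$$

Second, $\kappa(s)=\int_0^st(1+t)^{-1}dt\ge s^2/(2(1+s))$. At $x^2=n(1+s)$ with $s>0$, the function $x\mapsto[n\kappa((x^2/n-1)_+)]^{1/2}$ thus has derivative $s/\sqrt{(1+s)\kappa(s)}\le\sqrt2$. Hence
$$\sqrt\Lambda\ \text{ is a $\sqrt2$-Lipschitz function of }(\|z\|_j)_{j\le J},\text{ and so of }z. \tag{6}$$

The third is a standard chi-square bound, in a form that allows averaging.

**Lemma 2.** *Let $U$ be the average of finitely many, possibly dependent, variables $\|a^{(i)}+\xi^{(i)}\|^2$. Suppose that each $a^{(i)}$ is deterministic and each $\xi^{(i)}$ is a standard complex Gaussian vector. Then $\mathbb P(|\sqrt U-\sqrt{\mathbb EU}|>y)\le2e^{-y^2/36}$.*

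*Proof.* For a single variable in dimension $n$ and $|t|\le1/2$,
$$\log\mathbb Ee^{t(U-\mathbb EU)}=n(-\log(1-t)-t)+\frac{\|a\|^2t^2}{1-t}\le2t^2\,\mathbb EU .$$
By Hölder's inequality, the final bound also holds for averages. Let $x=y^2/36$ and $|t|=\frac12\min(1,\sqrt{x/\mathbb EU})$. Chernoff's bound gives $|U-\mathbb EU|\le3(\sqrt{x\,\mathbb EU}+x)$ with probability at least $1-2e^{-x}$. Considering the cases $\mathbb EU\le x$ and $\mathbb EU>x$ separately, we see that this implies $|\sqrt U-\sqrt{\mathbb EU}|\le6\sqrt x$. $\square$

**3.1. Proof of Theorem 1.** We prove three lower bounds. In all of them $b_0=0$, and we may restrict attention to real-valued estimators.

3.1.1. *Pinsker's term.* By (P) there is an integer $\nu\in[T/\beta_T,T/\alpha_T]$. For this $\nu$, the variables $Z_k(\nu)=b_k+\xi_k(\nu)$, $k\ge1$, are sufficient. Fix $\varepsilon\in(0,1)$ and an integer $k_1$ with $k_1^{-2\beta}\le(1-h)\varepsilon$. By (5), the class $\mathcal W$ contains all shapes with
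$$b_1=\sqrt{\varepsilon QT},\qquad b_2=\dots=b_{k_1}=0,\qquad \sum_{k>k_1}k^{2\beta}|b_k|^2\le(1-\varepsilon)QT .$$
Deleting $k_1$ coordinates from an ellipsoid lowers its minimax risk by at most $k_1$. Pinsker's theorem therefore gives
$$T\mathcal R_T/2\ge(1-o(1))(1-\varepsilon)^{1/(2\beta+1)}P-k_1 .$$
Letting $\varepsilon\to0$, we get $\mathcal R_T\ge(1-o(1))2P/T$.

If $\beta>1/2$, these shapes satisfy $\sum|c_k|\le2\sqrt{\varepsilon Q}+2(Q\sum_{k>k_1}k^{-2\beta})^{1/2}$. This can be made arbitrarily small, which justifies Remark 5.

3.1.2. *A hidden signal.* Let $D=\log(T/\alpha_T)$. We need only consider those $T$ for which $V(D)>P$. For them, Lemma 1 gives $D\ge cN$ and $M:=\min(D,QT)\asymp V(D)$.

*The prior on the shape.* Fix $\varepsilon\in(0,1)$, and take $s$ satisfying (3) with $\sum s_k\ge(1-\varepsilon)V(D)$. Put
$$x_k=(1-\varepsilon)s_k\mathbf 1_{k\le K_T}+\tfrac\varepsilon2M\mathbf 1_{k=1},\qquad \sigma=\sum_kx_k .$$
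By (5), $(1-\varepsilon)\sum s_k+\varepsilon M/4\le\sigma\le CM$. Since $\kappa$ is convex and $\kappa'\le1$,
$$\sum k^{2\beta}x_k\le(1-\tfrac\varepsilon2)QT,\qquad \sum\kappa(x_k)\le(1-\tfrac\varepsilon2)D,\qquad \sum_kx_{pk}\le(1-h)(\sigma-\tfrac\varepsilon4M)\quad(p\ge2). \tag{7}$$
Draw the blocks of $b\in\mathbb C^{K_T}$ independently, each uniformly on the sphere $\|b\|_j^2=\sum_{k\in B_j}x_k$. Then $\|b\|^2=\sigma$, and the Sobolev condition holds by (4) and (7).

For primes $p\le w$, the second condition in (F) follows from (B) and (7). For primes $p>w$, the singletons contribute at most $\sum_kx_{pk}$ to $\sum_k|b_{pk}|^2$. By (B) and the Cauchy–Schwarz inequality, the long blocks contribute at most
$$\sum_j\Big(\eta\,n_j\sum_{k\in B_j}|b_k|^4\Big)^{1/2}.$$
This bound does not depend on $p$. Since $\mathbb E|b_k|^4=2\|b\|_j^4/(n_j(n_j+1))$, its mean is at most $\sqrt{2\eta}\,\sigma=o(M)$. Thus $f\in\mathcal W$ with probability $1-o(1)$.

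*The prior on the frequency.* Let $\nu_1,\dots,\nu_n$ be the primes in $[e^D/2,e^D]$. They lie in $[T/\beta_T,T/\alpha_T]$ and exceed $K_T$. By the prime number theorem, $\log n\sim D$. Take $\nu=\nu_I$, with $I$ uniform and independent of $b$. The integers $k\nu_i$, $k\le K_T$, are distinct. Hence the vectors
$$Z^{(i)}=(Z_k(\nu_i))_{1\le k\le K_T}=b\,\mathbf 1_{i=I}+\xi^{(i)}$$
have independent noises and form a sufficient statistic.

*The Bayes risk.* Let $\Psi(z)=\mathbb E_b\exp(2\operatorname{Re}\langle z,b\rangle-\sigma)$. By symmetry of the spheres, $\Psi$ is a product of averages of hyperbolic cosines. It depends only on the norms $\|z\|_j$ and is nondecreasing in each. The posterior mean of $b$ is
$$b^*=\sum_i\pi_i\,\chi(Z^{(i)}),\qquad \pi_i=\frac{\Psi(Z^{(i)})}{\sum_l\Psi(Z^{(l)})},$$
where $\chi(z)=\mathbb E(b\mid b+\xi=z)$ is odd and has norm at most $\sqrt\sigma$. The Bayes risk equals $\sigma-\mathbb E\operatorname{Re}\langle b,b^*\rangle$.

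By symmetry we may condition on $I=1$. For $i\ne1$, the change $Z^{(i)}\to-Z^{(i)}$ shows that the $i$th term of $\langle b,b^*\rangle$ has mean zero. So the Bayes risk is at least $\sigma(1-\mathbb E\pi_1)$.

Given $Z^{(1)}$, let $\varpi$ be the probability that an independent noise vector $\xi$ satisfies $\|\xi\|_j\ge\|Z^{(1)}\|_j$ for all $j$. The number $X$ of indices $i\ne1$ for which $Z^{(i)}$ has this property is binomial $(n-1,\varpi)$. By monotonicity of $\Psi$, $\pi_1\le1/(1+X)$. Hence
$$\mathbb E(\pi_1\mid Z^{(1)})\le1/(n\varpi).$$
For $t=n_j(1+u)$ with $u\ge0$, the bound $n_j!\le3n_j^{n_j+1/2}e^{-n_j}$ gives
$$\mathbb P(\|\xi\|_j^2\ge t)\ge\frac{e^{-t}t^{n_j-1}}{(n_j-1)!}\ge\frac{e^{-n_j\kappa(u)}}{3t}.$$
By Lemma 2, with probability $1-o(1)$ every $\|Z^{(1)}\|_j$ is within $y$ of $(n_j+\|b\|_j^2)^{1/2}$. On this event, (6), Jensen's inequality and (7) yield
$$\log\frac1\varpi\le\Lambda(Z^{(1)})+CJ\log T\le\Big(\sqrt{(1-\tfrac\varepsilon2)D}+y\sqrt{2J}\Big)^2+CJ\log T=(1-\tfrac\varepsilon2+o(1))D .$$
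Thus $n\varpi\to\infty$ in probability, $\mathbb E\pi_1\to0$, and the Bayes risk is at least $(1-o(1))\sigma$.

Projecting an estimator of $b$ onto the ball of radius $\sqrt\sigma$ does not increase its loss on the support of the prior, and makes that loss at most $4\sigma$. The event $f\notin\mathcal W$ then contributes $o(\sigma)$. Consequently
$$T\mathcal R_T/2\ge(1-o(1))\sigma\ge(1-o(1))(1-\varepsilon)^2V(D),$$
and $\varepsilon$ is arbitrary.

3.1.3. *Misnumbered harmonics.* Fix an integer $n\ge1/(1-h)$ and let $\nu=T/\beta_T$. Choose an integer $K\equiv1\pmod{n!}$ with $K\asymp(T\nu^2)^{1/(2\beta+2)}$. Put $K'=K-n\cdot n!$ and $\nu'=\nu K/K'\in[\nu,2\nu]$. With $A=cK^{-\beta}$, define
$$f_1(x)=2A\sum_{l=0}^{n-1}\cos\big(2\pi(K+l\,n!)x\big),\qquad f_2(x)=2A\sum_{l=0}^{n-1}\cos\big(2\pi(K'+l\,n!)x\big).$$
Within each sum the harmonic numbers are pairwise coprime. Indeed, a prime dividing two of them would divide $n!$, whereas both equal $1$ modulo $n!$. So $f_1,f_2\in\mathcal W$ if $c$ is small. The two sets of harmonics are disjoint, and therefore $\|f_1-f_2\|_2^2=4nA^2$.

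On the other hand,
$$(K+l\,n!)\nu-(K'+l\,n!)\nu'=l\,n!\,(\nu-\nu')=O(\nu/K).$$
The Kullback–Leibler divergence between the laws given by $(\nu,f_1)$ and $(\nu',f_2)$ is thus at most $CTA^2\nu^2/K^2\le C$. The two-point bound ([14], Theorem 2.2) says that the larger error probability of any test is at least $\frac14e^{-\mathrm{KL}}$. It gives $\mathcal R_T\ge cA^2\ge c\,g_T(\beta_T)$. $\square$

**3.2. Proof of Theorem 2.** Put
$$\mathcal D=T\|\tilde f_T-f\|_2^2,\qquad G=Tg_T(\theta)=T(T\nu^2)^{-\frac\beta{\beta+1}},\qquad \Delta(\mu)=\sum_{k\ge1}|b_k|^2\min(1,k|\mu-\nu|)^2 .$$
Note that $\Delta(\mu)\le\mathcal E\le QT$, and that $\Delta(\mu)=\mathcal E$ if $|\mu-\nu|\ge1$. Since $G\ge N$ when $\nu\le\log T$, we also have
$$N/\nu\le o(N)+G. \tag{8}$$
For $n\in\mathbb Z$, let
$$\zeta_n=\sup_{|u|\le1/2}\Big|\int_{-1/2}^u\mathrm e(-nt)\,d\widetilde W_t\Big| .$$
By Doob's inequality, $\mathbb E\zeta_n^8\le C$. The four lemmas stated below are proved at the end of this subsection.

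**Lemma 3.** *For $\mu\ge1$, $\int_{-1/2}^{1/2}|S_\mu-S_\nu|^2\le C\Delta(\mu)$.*

*Reduction to the grid.* We always have $|\hat b_0-b_0|\le C(\sqrt{\mathcal E}+\zeta_0)$ and $\sum_{k\ge1}|\hat b_k|^2\le T^2$. Hence $\mathbb E\mathcal D^2\le CT^4$.

Let $\nu^*$ be the largest grid point not exceeding $\nu$. Then $\Delta(\nu^*)\le QTH^{-2\min(\beta,1)}$ is negligible. By Lemma 3, so is the total variation distance between the laws given by $(\nu,f)$ and $(\nu^*,f)$. By the Cauchy–Schwarz inequality, so is the difference between the two risks. Passing to $\nu^*$ does not increase $V(\log\nu)$ and changes $G$ by a bounded factor. We may therefore assume that $\nu\in\mathcal G$.

*The good event.* The set $\mathcal M=\bigcup_{\mu\in\mathcal L(\nu)}\mathcal L(\mu)$ is deterministic and has at most $9H^8$ elements. Put $\omega_j(\mu)=\|a(\mu)\|_j^2/(n_j+\|a(\mu)\|_j^2)$. Let $\Omega$ be the event on which both of the following hold.

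1. $\sqrt{\Lambda(\xi(\mu))}\le\tau(\mu)$ for all $\mu\in\mathcal G$.
2. $|\sqrt U-\sqrt{\mathbb EU}|\le y$ for all $\lambda,\mu\in\mathcal M$ and each of the following variables $U$, where $A\subset\{1,\dots,K_T\}$:
   - $\|Z(\mu)\|_A^2$, for $A$ a singleton, a block or a set $A_{K,p}$;
   - $\sum_{k\in A}R_k(\lambda,\mu)$, for $A$ a singleton or an initial segment;
   - $\|\omega_j(\mu)Z(\mu)-a(\mu)\|_j^2$, for $j\le J$.

**Lemma 4.** *The probability of $\Omega^c$ is negligible. On $\Omega$, if there is an alarm, then $\nu\in\mathcal L(\mu_1)\subset\mathcal M$.*

**Lemma 5.** *On $\Omega$, if there is no alarm, then $\ell_\nu\mathcal E\le(1+o(1))V(\log\nu)+o(N)$.*

**Lemma 6.** *There is a random variable $\Theta\ge1$ with $\mathbb E\Theta\le C$ such that on $\Omega$, if there is an alarm, then $\Delta(\hat\mu)\le C\Theta\,(o(N)+G)$.*

*The loss on $\Omega$ without an alarm.* The integral of $S_\nu-b_0$ over whole periods vanishes, so $|\hat b_0-b_0|\le\sqrt{2\mathcal E}/\nu+\zeta_0$. Thus $\sqrt{\mathcal D}\le\sqrt{2\mathcal E(1+\nu^{-2})}+\zeta_0$. We have $\ell_\nu^{-1}\le1+2/\nu$, and $V(\log\nu)/\nu\le o(N)+CG$ by Lemma 1(b) and (8). Lemma 5 now gives
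$$\sqrt{\mathcal D}\le(1+o(1))\sqrt{2V(\log\nu)}+C\sqrt{o(N)+G}+\zeta_0. \tag{9}$$

*The loss on $\Omega$ with an alarm.* We drop the argument $\hat\mu\in\mathcal M$ from $Z,a,\omega_j,\ell$, and write $\|\cdot\|$ for the norm over $1\le k\le K_T$. Let $\hat a_k=(1-n_j/\|Z\|_j^2)_+Z_k$ for $k\in B_j$, and let
$$\phi_j(t)=t\sqrt{n_j/(n_j+t^2)} .$$
The function $t\mapsto(t-n_j/t)_+-\omega_jt$ is 2-Lipschitz and vanishes at $t=(n_j+\|a\|_j^2)^{1/2}$. Hence $\|\hat a-\omega_jZ\|_j\le2y$. At a fixed frequency, the mean of $\|\omega_jZ-a\|_j^2$ is $\phi_j(\|a\|_j)^2$. Therefore
$$\|\hat a-a\|_j\le\phi_j(\|a\|_j)+3y .$$
In particular $\|\hat a\|^2\le CT$, so no reset occurs and $\hat b_k=\ell^{-1/2}\hat a_k$.

By Bessel's inequality and Lemma 3, $\sum_{k\ge0}|a_k-\sqrt\ell\,b_k|^2\le C\Delta(\hat\mu)$. Each $\phi_j$ is increasing and 1-Lipschitz, so
$$\|\hat b-b\|\le\sqrt\Phi+Cy\sqrt J+C\sqrt{\Delta(\hat\mu)},\qquad \Phi=\ell^{-1}\sum_j\phi_j(\sqrt\ell\,\|b\|_j)^2 ,$$
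and $|\hat b_0-b_0|\le C\sqrt{\Delta(\hat\mu)}+C\zeta_0$.

If $|\hat\mu-\nu|\ge1$, then $\Phi\le\mathcal E=\Delta(\hat\mu)$. Otherwise $\ell^{-1}\le1+C/\nu$. By (4), the sequence equal to $(1+\rho)^{-2\beta}\|b\|_j^2/n_j$ on $B_j$ is allowed in the definition of $P$. In this second case, (8) gives
$$\Phi\le(1+C/\nu)(1+\rho)^{2\beta}P\le P+o(N)+CG .$$
Using (5) and Lemma 6, we obtain in both cases
$$\sqrt{\mathcal D}\le\sqrt{2P}+C\sqrt{\Theta\,(o(N)+G)}+C\zeta_0. \tag{10}$$

By Lemma 4 and the bound on $\mathbb E\mathcal D^2$, the term $\mathbb E(\mathcal D\mathbf 1_{\Omega^c})$ is negligible. Since $P\asymp N$, inequalities (9), (10) and Minkowski's inequality give
$$(\mathbb E\mathcal D)^{1/2}\le(1+o(1))\sqrt{2\max\{P,V(\log\nu)\}}+C\sqrt G .$$
This is the assertion. $\square$

3.2.1. *Proof of Lemma 3.* For a 1-periodic function $g$ and $\lambda\ge1$, we have $\int_{-1/2}^{1/2}|g(\lambda u)|^2du\le2\|g\|_2^2$. Write $f=f_1+f_2$, where $f_1$ contains the harmonics with $|k|\,|\mu-\nu|\le1$. The norm of $f_2(\mu\,\cdot)-f_2(\nu\,\cdot)$ is at most $C\|f_2\|_2$. Also
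$$f_1(\mu u)-f_1(\nu u)=\int_\nu^\mu uf_1'(\lambda u)\,d\lambda,$$
which has norm at most $C|\mu-\nu|\,\|f_1'\|_2$ by Minkowski's inequality. Parseval's identity completes the proof. $\square$

3.2.2. *Proof of Lemma 4.* By Chernoff's bound for the Gamma law, each of the $J$ independent terms of $\Lambda(\xi(\mu))$ exceeds $t$ with probability at most $e^{-t}$. Hence $\mathbb E\exp\{\Lambda(\xi(\mu))/(1+\rho)\}\le(1+1/\rho)^J$, and
$$\mathbb P\big(\Lambda(\xi(\mu))>\tau(\mu)^2\big)\le\mu^{-1-\rho}\exp\big(C\log^3T\log\log T-\tfrac12\log^4T\big).$$
As $\sum_{\mu\in\mathcal G}\mu^{-1-\rho}\le CH/\rho$, the first requirement fails with negligible probability.

The second requirement involves at most $CH^{16}T^2$ variables, and Lemma 2 applies to each. For $R_k(\lambda,\mu)$, the window and its translate by $j/\mu$ lie in $[-1/2,1/2]$, have disjoint interiors, and contain a whole number of periods $1/\lambda$. So for each $j$ the normalized integrals, $k\ge1$, have independent standard complex Gaussian noise. A variable of the third type is either zero or $\omega_j^2\le1$ times a variable covered by Lemma 2. Finally, $H^{16}T^2e^{-y^2/36}$ is negligible.

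On $\Omega$, an alarm implies $\sum_{l=1}^{K_T}|a_l(\mu_1)|^2\ge1/2$, by (6). Let $\mu\in\mathcal G\setminus\mathcal L(\nu)$. Then $|k\nu-l\mu|>H$ for $1\le|k|\le H$ and $1\le l\le K_T$. These harmonics $k$ of $S_\nu$ contribute at most $CH^{-1}\sum_{k=1}^H|b_k|\le C\sqrt{\mathcal E/H}$ to each $|a_l(\mu)|$. The constant term contributes nothing. For the remaining harmonics we use Bessel's inequality and (5). This gives
$$\sum_{l=1}^{K_T}|a_l(\mu)|^2\le CT^2/H+CTH^{-2\beta}=o(1).$$
Thus $\mu_1\in\mathcal L(\nu)$, and the conclusion follows by symmetry. $\square$

3.2.3. *Proof of Lemma 5.* Let $s_k=(1+\rho)^{-2\beta}\ell_\nu\|b\|_j^2/n_j$ for $k\in B_j$, and $s_k=0$ for $k>K_T$. By (4) and (5),
$$\sum k^{2\beta}s_k\le QT,\qquad \sum s_k=\ell_\nu\mathcal E+o(\mathcal E+N).$$
Since there is no alarm at $\nu$, (6) gives $(\sum\kappa(s_k))^{1/2}\le\tau(\nu)+1+y\sqrt{2J}$ on $\Omega$. Hence
$$\sum\kappa(s_k)\le(1+\rho)^3\log\nu+C\log^6T .$$
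By (B) and (F), $\sum_ks_{pk}\le(1-h+\eta)\ell_\nu\mathcal E$ for every prime $p$. So Lemma 1(d) applies with some $\delta=o(\mathcal E+N)=o(T)$. Together with parts (a) and (c), it yields
$$\ell_\nu\mathcal E\le(1+o(1))V(\log\nu)+o(\mathcal E+N).$$
As $\ell_\nu\ge1/2$, the term $o(\mathcal E)$ can be moved to the left side. $\square$

3.2.4. *Proof of Lemma 6.* Let
$$K=\big\lfloor\min\{N\log T,\ (T\nu^2)^{1/(2\beta+2)}\}\big\rfloor,\qquad \Xi=y^2\sqrt K+TK^{-2\beta}.$$
Then $y^{12}\le K\le K_T$, $\Xi\le o(N)+CG$ and $K^2/\nu^2\le G$. It suffices to prove
$$\Delta(\hat\mu)\le C\Theta\,(\Xi+K^2/\nu^2). \tag{11}$$
Since $\Delta\le\mathcal E$, we may assume $\mathcal E\ge C_0\Xi$ for a large constant $C_0$; otherwise take $\Theta=1$.

*Step 1: the variable $\Theta$.* For $n\in\mathbb Z$, let $\gamma_n=\sum_{k\ne0}|b_k|/(1+|k\nu-n|)$. Termwise integration gives
$$|a_k(\lambda)|\le C\gamma_{\lfloor k\lambda\rfloor}\qquad(k\ge1,\ \lambda\in\mathcal G),$$
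and clearly $|b_k|\le2\gamma_{\lfloor k\nu\rfloor}$. The integers $\lfloor k\nu\rfloor$ are distinct, and $((1+|n|)^{-1})_n\in\ell_{4/3}$. Young's convolution inequality therefore gives $\sum_n\gamma_n^4\le C\mathcal E^2$. Set
$$\Theta=1+\mathcal E^{-1}\sup_n\gamma_n^2\zeta_n^4 .$$
Then $\mathbb E\Theta\le1+\mathcal E^{-1}(\sum_n\gamma_n^4\,\mathbb E\zeta_n^8)^{1/2}\le C$.

Integration by parts shows that, almost surely,
$$\Big|\int_I\mathrm e(-xu)\,d\widetilde W_u\Big|\le C\zeta_{\lfloor x\rfloor} \tag{12}$$
for each of the countably many intervals $I$ and frequencies $x$ used by the procedure.

*Step 2: comparison with the true frequency.* On $\Omega$, for $\mu\in\mathcal M$ and each set $A$ in the definition of $v$,
$$\|a(\mu)\|_A^2-4y\sqrt{|A|+\|a(\mu)\|_A^2}\ \le\ (\|Z(\mu)\|_A-y)_+^2-|A|\ \le\ \|a(\mu)\|_A^2 .$$
At the trial frequency $\mu$, the coefficients of $S_{p\mu}$ vanish unless their index is a multiple of $p$. The upper bound, Bessel's inequality and Lemma 3 thus give
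$$v(\mu)\le C\mathcal E,\qquad v(\mu)\le1+C\Delta(p\mu)\quad(p\ge2). \tag{13}$$
The lower bound, (F) and (5) give, for $C_0$ large enough,
$$v(\nu)\ge\tfrac12(h\mathcal E-QTK^{-2\beta})-4y\sqrt{K+\mathcal E}\ge h\mathcal E/4 .$$

The statistics $R_k(\lambda,\nu)$ contain only noise and have mean one. Hence $\nu$ is admissible, and $R_k(\lambda,\nu)\le4y^2$ for $\lambda\in\mathcal L(\mu_1)$. By (12), we also have $R_k(\lambda,\nu)\le C\zeta_{\lfloor k\lambda\rfloor}^2$. Since $|Z_k(\lambda)|\le|a_k(\lambda)|+2y$, it follows that
$$m(\nu)\le C\Theta\mathcal E+Cy^6\le C\Theta\mathcal E .$$

From now on $\mu=\hat\mu$. We have shown that $\Gamma(\mu)\ge\Gamma(\nu)\ge c\nu^4\mathcal E/\Theta$. Now $\Gamma(\mu)\le\mu^4v(\mu)$ and $m(\mu)\Gamma(\mu)\le\mu^4v(\mu)^2$. With (13), this yields
$$\mathcal E\le C\Theta\,(\mu/\nu)^4v(\mu),\qquad 1\le C\Theta\,(\mu/\nu)^4,\qquad m(\mu)\le C\Theta\mathcal E\,(\mu/\nu)^4. \tag{14}$$

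*Step 3: lack of fit.* Let $d_k=\min\{1,\operatorname{dist}(k\nu,\mu\mathbb Z)\}$. The signal part of $R_k(\nu,\mu)$ is
$$x_k=\tfrac12\ell'_\nu|b_k|^2\operatorname*{avg}_j|\mathrm e(jz)-1|^2,\qquad z=k\nu/\mu .$$
We claim that $x_k\ge c|b_k|^2d_k^2$. The average is over $n\ge\max(2,\mu/6)$ consecutive integers. For $1\le r\le n/2$, sum the inequality
$$|\mathrm e(rz)-1|^2\le2|\mathrm e((j+r)z)-1|^2+2|\mathrm e(jz)-1|^2$$
over the $n-r$ available values of $j$. This shows that the average is at least $|\mathrm e(rz)-1|^2/8$. If $\delta=\operatorname{dist}(z,\mathbb Z)>0$, take $r=\min(\lfloor n/2\rfloor,\lfloor1/(2\delta)\rfloor)$. Then $|\mathrm e(rz)-1|\ge4r\delta\ge\min(1,n\delta)\ge d_k/6$, which proves the claim.

Admissibility of $\mu$, used with $\lambda=\nu$, gives $(K+\sum_{k\le K}x_k)^{1/2}\le\sqrt K+2y$ on $\Omega$. Hence
$$\sum_{k\le K}|b_k|^2d_k^2\le Cy^2\sqrt K. \tag{15}$$

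Next let $k\le K$ and $|b_k|\ge4y$. On $\Omega$ we then have $|Z_k(\nu)|\ge|b_k|/4$. The triangle inequality and (12) give $\sqrt{x_k}\le\sqrt{R_k(\nu,\mu)}+C\zeta_{\lfloor k\nu\rfloor}$. Therefore, by (14),
$$|b_k|^6d_k^4\le C|b_k|^2x_k^2\le C\big(m(\mu)+\Theta\mathcal E\big)\le C\Theta^2\mathcal E\,(\mu/\nu)^4. \tag{16}$$

*Step 4: rational approximation.* By Dirichlet's theorem there are coprime integers $p\ge0$ and $1\le q\le2K$ with $|q\nu/\mu-p|\le1/(2K)$.

Suppose first that $q=1$. Then $\operatorname{dist}(k\nu,\mu\mathbb Z)=k|\nu-p\mu|$ for $k\le K$, so (15) and (5) give $\Delta(p\mu)\le C\Xi$.

- If $p=1$, this proves (11).
- If $p=0$, it says that $\mathcal E\le C\Xi$.
- If $p\ge2$, then $\mu\le\nu$, and (14) and (13) give $\mathcal E\le C\Theta\,\Xi$.

Thus (11) holds in all three cases.

Suppose now that $q\ge2$. For $k\in A_{K,q}$, let $n(k)=q\operatorname{dist}(kp/q,\mathbb Z)$, a positive integer. Since $|k\nu/\mu-kp/q|\le1/(2q)$, we have $\operatorname{dist}(k\nu,\mu\mathbb Z)\ge\mu\,n(k)/(2q)$. Each value of $n(k)$ is taken at most $2(K/q+1)\le6K/q$ times. Listing $A_{K,q}$ as $k_1,k_2,\dots$ by increasing $n(k)$, we obtain
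$$d_{k_i}\ge\min\{1,\ \mu i/(12K)\}.$$
We bound $\sum_i|b_{k_i}|^2$ in three parts.

- By (15) and (14), the indices $i>\sqrt K$ contribute at most $Cy^2\sqrt K(1+K/\mu^2)\le C\Xi+C\Theta K^2/\nu^2$.
- The indices $i\le\sqrt K$ with $|b_{k_i}|<4y$ or $d_{k_i}=1$ contribute at most $Cy^2\sqrt K$, by counting and by (15) respectively.
- For the other indices, (16) gives $|b_{k_i}|^2\le C\mathcal E^{1/3}(\Theta K^2/\nu^2)^{2/3}\,i^{-4/3}$, which is summable in $i$.

By (F) with the integer $q$, and by (5),
$$h\mathcal E\le\sum_{k\ge1,\ q\nmid k}|b_k|^2\le C\Xi+C\Theta K^2/\nu^2+C\mathcal E^{1/3}(\Theta K^2/\nu^2)^{2/3}.$$
It follows that $\mathcal E\le C\Xi+C\Theta K^2/\nu^2$, which implies (11). $\square$

**3.3. Proof of Corollary 4.** Parts (iii) and (iv) follow from Theorem 3, Lemma 1(b) and the relation $D_T^*\asymp N$. This relation follows from Lemma 1(b) and (c), since $P\asymp N$.

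By Lemma 1(a), $V$ is continuous, so $V(D_T^*)=P$. By Lemma 1(d),
$$V(D+\delta)\ge V(D)+\delta-o(N)\qquad\text{whenever }D,\delta=O(N). \tag{17}$$
If $D\le(1+o(1))D_T^*$, then $V(D)\le(1+o(1))P$ by Lemma 1(a). If $D\ge(1+\varepsilon)D_T^*$ along a sequence of values of $T$, then $V(D)\ge(1+c\varepsilon)P$ eventually along it, by (17). With Theorem 3, this proves (i).

We turn to the formula in (ii), and first solve the equation for $a$. The integral $F_0$ increases strictly with $a$. The ratio $F_1/F_0$ decreases, because $\sigma_{a'}/\sigma_a$ decreases in $u$ when $a'>a$. So $F_0^{2\beta+1}/F_1$ is continuous and strictly increasing. It tends to $0$ as $a\to0$.

As $a\to1$, $\sigma_a$ increases to $u^{-2\beta}-1\ge2\beta\log(1/u)$. Hence $F_1\to2\beta/(2\beta+1)$ and $\lim F_0\ge2\beta$. The limit of $F_0^{2\beta+1}/F_1$ is thus at least $(2\beta+1)(2\beta)^{2\beta}$, and the equation has a unique solution.

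For this $a$, let $K=(QT/F_1)^{1/(2\beta+1)}$ and $s_k=\sigma_a(k/K)\mathbf 1_{k\le K}$. By Riemann sums,
$$\sum s_k\sim KF_0=C^*N/2,\qquad \sum k^{2\beta}s_k\sim QT,\qquad \sum\kappa(s_k)\sim KF_2 .$$
The sequence is nonincreasing, so $\sum_ks_{pk}\le p^{-1}\sum s_k\le(1-h)\sum s_k$ when $h\le1/2$. After multiplication by a factor $1-o(1)$, it satisfies (3) with $D=KF_2$.

Conversely, $s_k$ maximizes the concave function $x\mapsto(1-(k/K)^{2\beta})x-\kappa(x)/a$ over $x\ge0$. Any sequence $x$ satisfying (3) with $D=KF_2$ therefore has
$$\sum x_k\le\sum s_k+K^{-2\beta}\Big(QT-\sum k^{2\beta}s_k\Big)+\frac1a\Big(KF_2-\sum\kappa(s_k)\Big)=KF_0+o(N).$$
Thus $V(KF_2)\sim P=V(D_T^*)$. By (17), $D_T^*\sim KF_2=F_2C^*N/(2F_0)$. $\square$

**3.4. Proof of Lemma 1.** (a) Monotonicity is clear. If $s$ satisfies (3) at level $\lambda D$, then $s/\lambda$ satisfies it at level $D$, by convexity of $\kappa$. So $V(D)/D$ is nonincreasing, which implies subadditivity.

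(b) For the lower bound, take $s_1=\min(D,QT)$ and all other terms zero. The bound $V(D)\le QT$ is clear. Finally,
$$s_k-\kappa(s_k)=\log(1+s_k)\le(k/N)^{2\beta}s_k+2\beta\log_+(N/k),$$
and the right side sums to at most $(Q+2\beta)N$.

(c) The inequality $\kappa(s)\ge s^2/(2(1+s))$ gives $s\le\sqrt{2\kappa(s)}+2\kappa(s)$. By the Cauchy–Schwarz inequality and (5),
$$V(D)\le\sqrt{2KD}+2D+QTK^{-2\beta}$$
for every integer $K\ge1$. With $K=\lceil AN\rceil$, the right side is at most $o(M)+QA^{-2\beta}N$, and $A$ is arbitrary.

(d) Add $\delta$ to $s_1$, and divide the whole sequence by $1+\delta/(QT)$. Since $0\le\kappa'\le1$, the resulting sequence satisfies (3) at level $D+\delta$. $\square$
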